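# ITERATION LOWER BOUNDS FOR DETERMINISTIC PARALLEL NEWTON METHODS IN SEMIDEFINITE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** The full Nesterov-Todd step method reduces the duality gap of a centered semidefinite problem of order $r$ from $r$ to $\varepsilon$ in $O(\sqrt r\log(r/\varepsilon))$ iterations, with one Newton system per iteration. We consider all deterministic methods that see the constraint matrix only through exact solutions of Newton systems. In one iteration they may solve many systems simultaneously, each with its own positive definite scaling and right-hand side. For large $r$ and $\varepsilon\le r/1000$, we prove that such a method needs $\Omega(\sqrt r\log(r/\varepsilon))$ iterations in the worst case, unless it solves more than $r^{3/2}/\log r$ systems in total. This holds even for estimating the optimal value. For linear optimization of the same rank, one iteration with $r$ systems suffices.

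**Key words.** semidefinite optimization, symmetric cone, Nesterov-Todd step, parallel complexity, oracle lower bound

**AMS subject classifications.** 90C22, 90C51, 90C60

## 1. Introduction

Gu, Zangiabadi and Roos [9] analyzed IPMs (interior-point methods) with full NT-steps (Nesterov-Todd steps [15]) over a symmetric cone of rank $r$. Their feasible method needs $O(\sqrt r\log(r/\varepsilon))$ iterations, for LO (linear optimization) and SDO (semidefinite optimization) alike. They proposed to study other search directions, large updates and dynamic updates. This raises two questions. Can any such change improve the order of the bound? And does the rank alone determine how hard a cone is for Newton-type methods?

We study both questions for deterministic methods that access the constraint matrix only by solving Newton systems. A method may try many scalings and targets at once, remember all the results, and process them at no cost. It need not follow a path or stay in the cone. For SDO with large $r$ and $\varepsilon\le r/1000$, we prove the following (Theorem 4.6).

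> Such a method solves more than $r^{3/2}/\log r$ systems, or it needs $\Omega(\sqrt r\log(r/\varepsilon))$ consecutive iterations.

At accuracy $\varepsilon=1/\mathrm{poly}(r)$, for example, even $r/\log^2r$ simultaneous systems per iteration gain at most a constant factor over one full NT-step. In LO, $r$ simultaneous systems reveal the whole problem. So the two cones share a rank and a classical iteration bound, but differ greatly in parallel complexity. We also show that SDO needs $\Omega(r^2/\log^2r)$ systems at sufficiently high accuracy, which is nearly enough to read all the constraints.

The closest earlier lower bounds concern particular algorithms or methods that stay near a central path. See Todd and Ye [18], Deza, Nematollahi and Terlaky [7], and Allamigeon et al. [1, 2]. Those bounds leave room for other weights, and reweighting does help when there are few constraints, as Lee and Sidford [11] showed for LO and Song and Zhang [16] for SDO. Lower bounds for all algorithms are known for other oracles, including matrix-vector products [6] and parallel subgradient evaluations [5, 13]. We know of no published bound for parallel Newton systems.

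Our proof is a resisting-oracle argument in the sense of Nemirovski and Yudin [14]. An adversary maintains a primal-dual pair which certifies that the optimal value is still uncertain. After each iteration it moves this pair by matrices that are close to having low rank. The Borsuk-Ulam theorem supplies one move that works against all scalings of the iteration simultaneously.

Section 2 develops the required properties of the semidefinite cone. Section 3 defines the class of methods. In Section 4 we construct the adversary and derive the bounds, and Section 5 lists what remains open.

## 2. Analysis on the semidefinite cone

The aim of this section is Theorem 2.6, which provides the moves of the adversary.

### 2.1. Notation and known results

Let $\mathcal J$ be the Euclidean Jordan algebra of real symmetric $r\times r$ matrices. It has dimension $n=r(r+1)/2$, identity $e$, inner product $\langle x,s\rangle=\operatorname{tr}(xs)$ and quadratic representation $P(w)x=wxw$. For $x,s\succ0$ there is a unique NT-scaling point $w\succ0$ with $x=P(w)s$ [9, Proposition 2.30].

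The Frobenius and spectral norms are $\|\cdot\|_F$ and $\|\cdot\|_2$. The letters $c$ and $C$, with or without indices, denote positive absolute constants. Throughout, $r$ exceeds a sufficiently large absolute constant.

A *scaling* is a linear map $H:\mathcal J\to\mathcal J$ with $\langle z,Hz\rangle>0$ for all $z\ne0$. It need not be self-adjoint. For any subspace $L$ we have $L\cap HL^\perp=\{0\}$, and hence

$$\mathcal J=L\oplus HL^\perp. \tag{2.1}$$

**Proposition 2.1** ([19, Theorem 4.1.1]). *Let $M_j$ be $n_1\times n_2$ matrices and $g_j$ independent standard normal variables. Then*

$$\mathbb E\Big\|\sum_jg_jM_j\Big\|_2\le\sqrt{2\log(n_1+n_2)}\;\max\Big\{\Big\|\sum_jM_jM_j^T\Big\|_2,\Big\|\sum_jM_j^TM_j\Big\|_2\Big\}^{1/2}.$$

**Proposition 2.2** (cf. [10]). *Let $g$ be standard Gaussian in $\mathbb R^D$, and let $\mathcal G$ be a closed set of Gaussian measure at least $1/2$. Then $\Pr[\operatorname{dist}(g,\mathcal G)>t]\le\exp(-t^2/2)$. Moreover, $\Pr[\|g\|^2\le D/4]\le\exp(-D/32)$.*

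**Proposition 2.3** (Borsuk-Ulam, cf. [12]). *Every odd continuous map from the unit sphere of $\mathbb R^{k+1}$ to $\mathbb R^k$ has a zero.*

### 2.2. Balancing a subspace

We will have to make matrices orthogonal to a given subspace by corrections of small spectral norm. The next lemma finds a suitable metric. It is a variant of the determinant optimization behind volumetric barriers and Lewis weights [3, 11, 16].

**Lemma 2.4.** *Let $W\subseteq\mathcal J$ have dimension $N$, with $1\le N\le\sigma^2r$. There exist $z$ with $0\prec z\preceq e$ and $\operatorname{tr}(z^{-1})\le2r$, and a basis $f_1,\dots,f_N$ of $W$, such that*

$$\langle f_i,zf_jz\rangle=\delta_{ij},\qquad\sum_if_izf_i\preceq\sigma^2z^{-2}.$$

*Proof.* Start with an orthonormal basis, and minimize

$$\tfrac12\log\det\big[\langle f_i,zf_jz\rangle\big]_{ij}+\sigma^2\big(\operatorname{tr}(z^{-1})+\log\det z\big)$$

over $z\succ0$. The first term is at least $N\log\lambda_{\min}(z)$. So the function tends to infinity when $\lambda_{\min}(z)\to0$ or $\lambda_{\max}(z)\to\infty$, and a minimizer $z$ exists.

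A change of basis only adds a constant, so we may assume $\langle f_i,zf_jz\rangle=\delta_{ij}$. Stationarity then reads

$$\sum_if_izf_i=\sigma^2(z^{-2}-z^{-1}).$$

The left side is positive semidefinite, whence $z\preceq e$. Taking the inner product with $z$ gives $N=\sigma^2(\operatorname{tr}(z^{-1})-r)$. ∎

### 2.3. Inequalities for the correction

Keep the notation of Lemma 2.4. Let $Y_z$ be spanned by the eigenvectors of $z$ with eigenvalue at least $1/8$. Its codimension in $\mathbb R^r$ is at most $r/4$.

Let $Y\subseteq Y_z$ be a subspace with orthogonal projector $e_Y$, and let $1\le\ell\le r$. Write $Y^\ell$ for the space of $r\times\ell$ matrices with columns in $Y$. For $G\in Y^\ell$ define

$$R_Y(G):=\ell e_Y+\sum_i\langle f_i,GG^T-\ell e_Y\rangle\,zf_iz .$$

The normalization of the basis gives

$$GG^T-R_Y(G)\in W^\perp. \tag{2.2}$$

**Lemma 2.5.** *If $G$ is standard Gaussian in $Y^\ell$, then*

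$$\mathbb E\|R_Y(G)\|_F^2\le Cr\ell(\ell+\sigma^2),\qquad\mathbb E\|R_Y(G)\|_2\le\ell+C\sigma(\sigma+\sqrt\ell)\log r.$$

*Proof.* Put $\hat f_i=zf_iz$ and $\check f_i=e_Yf_ie_Y$. We have $z^2\preceq z\preceq e$, $e_Y\preceq8z$ and $e_Yz^{-2}e_Y\preceq64e$. Hence Lemma 2.4 yields, for all $\alpha\in\mathbb R^N$,

$$\sum_i\hat f_i^2\preceq\sigma^2e,\quad\sum_i\check f_i^2\preceq512\sigma^2e,\quad\Big\|\sum_i\alpha_i\hat f_i\Big\|_F\le\|\alpha\|,\quad\Big\|\sum_i\alpha_i\check f_i\Big\|_F\le8\|\alpha\|. \tag{2.3}$$

Write $G=e_Yg$, with $g$ standard Gaussian in $\mathbb R^{r\times\ell}$. Then $R_Y(G)=\ell e_Y+Z$, where

$$Z=\sum_i\langle\check f_i,gg^T-\ell e\rangle\hat f_i.$$

Each coefficient has mean zero and variance $2\ell\|\check f_i\|_F^2\le128\ell$. So $\mathbb E\|Z\|_F^2\le128\ell N$, which gives the first inequality.

Let $g'$ be an independent copy of $g$. The matrices $g_{1,2}=(g\pm g')/\sqrt2$ are independent and standard Gaussian, and $gg^T-g'g'^T=g_1g_2^T+g_2g_1^T$. By Jensen's inequality,

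$$\mathbb E\|Z\|_2\le2\,\mathbb E\Big\|\sum_i\operatorname{tr}(g_1^T\check f_ig_2)\,\hat f_i\Big\|_2 .$$

Let $M$ be the $r\ell\times N$ matrix with columns $\operatorname{vec}(\check f_ig_2)$. For fixed $g_2$, the last sum is a Gaussian series in the entries of $g_1$, with coefficients $Q_j=\sum_iM_{ji}\hat f_i$. For every $y\in\mathbb R^r$,

$$\sum_j\|Q_jy\|^2\le\|M\|_2^2\sum_i\|\hat f_iy\|^2\le\sigma^2\|M\|_2^2\|y\|^2.$$

Proposition 2.1 therefore gives $\mathbb E\|Z\|_2\le C\sigma\sqrt{\log r}\;\mathbb E\|M\|_2$.

The matrix $M$ is itself a Gaussian series in the entries of $g_2$. Its two variance matrices are $I_\ell\otimes\sum_i\check f_i^2$ and $\ell\,[\langle\check f_i,\check f_j\rangle]_{ij}$. By (2.3) their norms are at most $512\sigma^2$ and $64\ell$. A second application of Proposition 2.1 gives $\mathbb E\|M\|_2\le C(\sigma+\sqrt\ell)\sqrt{\log r}$. ∎

### 2.4. Antipodal displacements

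From now on $k:=\lfloor r/1000\rfloor$. We look for two displacements that are far apart, cost little in terms of the determinant, and satisfy $k$ prescribed quadratic equations.

**Theorem 2.6.** *There are absolute constants $\eta,C_0>0$ with the following property. Let $\ell$ be an integer with $1\le\ell\le r/\log^2r$, and put $\omega=\sqrt{r\ell}$. Suppose that $v\succ0$ and $\|v^{-1}\|_F^2\le2r$. Let $W$ be a subspace containing $v^{-1}$, with $\dim W\le\eta r\omega/\log r$. Let $S_1,\dots,S_k$ be linear maps of $\mathcal J$, and let $0<\beta\le6\sqrt r$. Then there exist $d_+,d_-\in W^\perp$ such that*

(i) $\|d_+-d_-\|_F=\beta$;

(ii) $\langle d_++d_-,S_j(d_+-d_-)\rangle=0$ *for* $j=1,\dots,k$;

(iii) $v+d_\pm\succ0$ *and* $\log\det(v+d_\pm)\ge\log\det v-C_0\omega$;

(iv) $\langle d_+,d_-\rangle\le C_0\omega$.

*Proof.* Properties (ii)–(iv) survive when both displacements are multiplied by a number in $(0,1]$. For (iii) this follows from concavity. So in place of (i) it suffices to obtain $\|d_+-d_-\|_F\ge6\sqrt r$. The constant $\eta\le1$ is fixed in Step 5.

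*Step 1: blocks.* Obtain $B$ from $v$ by replacing each eigenvalue $\lambda$ by $\min\{\lambda,1\}^{1/2}$. Then $B^2\preceq e$ and $B^2\preceq v$. Let $Y_v$ be spanned by the eigenvectors of $v$ with eigenvalue at least $1/3$. Its codimension is at most $2r/9$.

Apply Lemma 2.4 to the subspace $BWB$, with $\sigma^2=\eta\omega/\log r$. The space $Y_v\cap Y_z$ has dimension at least $r/2$. Choose an orthonormal basis of it that also diagonalizes the quadratic form $\|By\|^2$. From this basis form $4k$ disjoint blocks of $\lfloor r/(8k)\rfloor$ vectors each. Label the blocks by the pairs $(j,\tau)\in\{1,\dots,2k\}\times\{-1,1\}$.

For a set $I$ of $k$ labels, let $Y_I$ be the span of the corresponding blocks. Then $\dim Y_I\ge r/9$, and there are at most $16^k$ such sets. If $I$ and $I'$ are disjoint, then $BY_I\perp BY_{I'}$.

*Step 2: good matrices.* Note that $\ell\le\omega/\log r$ and $\omega\le r/\log r$. Lemma 2.5 thus gives, for a standard Gaussian $G\in Y_I^\ell$,

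$$\mathbb E\|R_{Y_I}(G)\|_F^2\le C\omega^3/\log r,\qquad\mathbb E\|R_{Y_I}(G)\|_2\le\omega/\log r+C\sqrt\eta\,\omega .$$

Also $\mathbb E\|G\|_F^2\le\omega^2$. By Markov's inequality, the closed set $\mathcal G_I\subseteq Y_I^\ell$ defined by

$$\operatorname{tr}(GG^T)\le6\omega^2,\qquad\|R_{Y_I}(G)\|_F^2\le\omega^3,\qquad\|R_{Y_I}(G)\|_2\le C_1\sqrt\eta\,\omega \tag{2.4}$$

has Gaussian measure at least $1/2$ for large $r$. Here $C_1$ does not depend on $\eta$.

*Step 3: a coherent choice.* We choose one good matrix for each $I$, all correlated with a common matrix. Let $g$ be standard Gaussian in $\mathbb R^{r\times\ell}$. Put $g_I=e_{Y_I}g$ and $D=\ell\dim Y_I\ge r\ell/9$. By Proposition 2.2, the inequalities

$$\operatorname{dist}(g_I,\mathcal G_I)\le\sqrt D/4,\qquad\|g_I\|_F\ge\sqrt D/2$$

hold for all $I$, except with probability at most $2\cdot16^k\exp(-r/288)$. This tends to zero as $r\to\infty$. Moreover $\mathbb E\|gg^T\|_F^2=r\ell(r+\ell+1)\le3r^2\ell$. So we can fix a matrix $g$ that satisfies all these inequalities and has $\|gg^T\|_F^2\le6r^2\ell$.

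Let $G_I$ be a point of $\mathcal G_I$ nearest to $g_I$. Then

$$\operatorname{tr}(g^TG_I)\ge\|g_I\|_F\big(\|g_I\|_F-\sqrt D/4\big)\ge D/8,$$

and therefore

$$\langle G_IG_I^T,gg^T\rangle=\|g^TG_I\|_F^2\ge\frac{(\operatorname{tr}(g^TG_I))^2}{\ell}\ge\frac{r^2\ell}{72^2}.$$

This lower bound passes to every convex combination $X$ of the matrices $G_IG_I^T$. The range of $X$ lies in $Y_v$. By the Cauchy-Schwarz inequality,

$$\|BXB\|_F\ge\tfrac13\|X\|_F\ge c_1r\sqrt\ell=c_1\omega\sqrt r, \tag{2.5}$$

where $c_1$ does not depend on $\eta$.

*Step 4: an odd map.* We encode disjoint sets by antipodal points, as in Bárány's proof of Kneser's conjecture [4]. For a unit vector $t=(t_0,\dots,t_k)$, let $\psi_t(\xi)=\sum_it_i\xi^i$. This polynomial is nonzero at $k$ or more of the points $1,\dots,2k$. Hence the numbers

$$\prod_{(j,\tau)\in I}\max\{\tau\psi_t(j),0\}$$

do not all vanish. Normalize them to weights $\chi_I(t)$ with sum one. These weights are continuous in $t$. If $\chi_I(t)>0$ and $\chi_{I'}(-t)>0$, then $I\cap I'=\emptyset$.

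Put $C_2=12/c_1$, and define

$$X(t)=\frac{C_2}\omega\sum_I\chi_I(t)G_IG_I^T,\qquad R(t)=\frac{C_2}\omega\sum_I\chi_I(t)R_{Y_I}(G_I),\qquad d(t)=B\big(X(t)-R(t)\big)B.$$

By (2.2), applied to $BWB$, we have $d(t)\in W^\perp$. By Step 1,

$$\langle BX(t)B,BX(-t)B\rangle=0. \tag{2.6}$$

The $k$ functions $\langle d(t)+d(-t),S_j(d(t)-d(-t))\rangle$ are odd and continuous. Proposition 2.3 gives a common zero $t$. Setting $d_\pm=d(\pm t)$, we obtain (ii).

*Step 5: estimates.* Fix $\eta$ so that $C_1C_2\sqrt\eta\le1/2$. By (2.4) and convexity, $X=X(\pm t)$ and $R=R(\pm t)$ satisfy

$$X\succeq0,\qquad\operatorname{tr}X\le6C_2\omega,\qquad\|R\|_F^2\le C_2^2\omega,\qquad\|R\|_2\le\tfrac12. \tag{2.7}$$

From (2.5)–(2.7) and $\omega\le r/\log r$ we get

$$\|d_+-d_-\|_F\ge12\sqrt r-2C_2\sqrt\omega\ge6\sqrt r.$$

Expanding $\langle d_+,d_-\rangle$ and using (2.6) and (2.7) bounds it by $(6C_2+C_2^2)\omega$. This is (iv), with $C_0=6C_2+C_2^2$.

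For (iii), put $R'=v^{-1/2}BRBv^{-1/2}$. Since $B^2\preceq v$, both norm bounds in (2.7) hold for $R'$. Since $d_\pm\perp v^{-1}$,

$$\operatorname{tr}R'=\langle v^{-1},BXB\rangle\le\operatorname{tr}X.$$

Now $v+d_\pm\succeq v^{1/2}(e-R')v^{1/2}\succ0$. The inequality $\log(1-\lambda)\ge-\lambda-\lambda^2$, valid for $|\lambda|\le1/2$, gives

$$\log\det(e-R')\ge-\operatorname{tr}R'-\|R'\|_F^2\ge-C_0\omega.\qquad∎$$

## 3. Parallel Newton methods

### 3.1. The semidefinite optimization problem

Let $m=\lfloor n/2\rfloor$. An *instance* is a linear map $A:\mathcal J\to\mathbb R^m$ with $AA^T=I$. With $b=Ae$ it defines the pair

$$\min\{\operatorname{tr}x:\ Ax=b,\ x\succeq0\},\qquad\max\{b^Ty:\ A^Ty+s=e,\ s\succeq0\}.$$

The triple $(e,0,e)$ is strictly feasible and lies on the central path, with duality gap $r$. Denote the common optimal value by $\operatorname{opt}(A)$. Thus the difficulty of our instances comes neither from initialization nor from an ill-conditioned $A$.

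### 3.2. Newton systems

A *Newton system* is specified by a scaling $H$ and right-hand sides $r_b\in\mathbb R^m$ and $r_c,g\in\mathcal J$:

$$A\Delta x=r_b,\qquad A^T\Delta y+\Delta s=r_c,\qquad\Delta x+H\Delta s=g. \tag{3.1}$$

By (2.1) it has a unique solution. The choice $H=P(w)$ gives the centering and feasibility steps of [9]. Other choices give the commutative class of directions, and the Newton steps of any barrier for the cone with positive definite Hessian. Taking $H$ to be the identity gives products with $A$ and $A^T$.

**Definition 3.1.** A *parallel Newton method* receives $r$, $b$ and $\varepsilon$, but not $A$. In each iteration it submits a nonempty finite list of systems (3.1), and then receives their exact solutions $(\Delta x,\Delta y,\Delta s)$. Each list, and the final output, is an arbitrary deterministic function of the input and the earlier answers. The method has *accuracy* $\varepsilon$ if, on every instance, it outputs a number within $\varepsilon$ of $\operatorname{opt}(A)$.

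We measure three resources, each in the worst case over instances:

- the number $T$ of iterations;
- the total number $p$ of systems;
- the number $\nu$ of distinct scalings in an iteration, summed over all iterations.

Clearly $T,\nu\le p$. A system whose data depend on the solution of another system, such as a corrector, belongs to a later iteration.

### 3.3. Two upper bounds

The feasible full NT-step method has $T=p\le\lceil\sqrt{2r}\log(r/\varepsilon)\rceil$ [9, Theorem 3.8]. At the other extreme, a method can read all rows of $A$, with $T=1$ and $p=m$. In LO of rank $r$ we have $m\le r$, so the second approach needs at most $r$ systems there.

## 4. An adversary for parallel Newton methods

### 4.1. Records and witnesses

A *record* consists of orthogonal subspaces $U,V\subseteq\mathcal J$ and a linear isometry $\iota:V\to\mathbb R^m$. An instance $A$ is *compatible* with it if $AU=\{0\}$ and $A|_V=\iota$. In that case $A^T\iota\zeta=\zeta$ for all $\zeta\in V$. Compatible instances exist whenever $\dim V\le m\le n-\dim U$.

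A *witness* for a record is a pair $x,s\succ0$ with

$$e-x\perp V,\qquad e-s\perp U,\qquad\gamma:=r-\operatorname{tr}x-\operatorname{tr}s>0.$$

**Lemma 4.1.** *Suppose that a record has a witness, and that $\dim V<m<n-\dim U$. Then there are two compatible instances whose optimal values differ by at least $\gamma$.*

*Proof.* Enlarge $U$ by $e-x$. This gives a compatible instance for which $x$ is feasible. Its value is at most $\operatorname{tr}x$.

Alternatively, enlarge $V$ by $e-s$ and extend $\iota$. Every feasible $x'$ of a resulting instance satisfies $\langle x'-e,e-s\rangle=0$. Hence $\operatorname{tr}x'=\langle x',s\rangle+r-\operatorname{tr}s\ge r-\operatorname{tr}s$. ∎

### 4.2. Potential function

We rate witnesses by a function modelled on the Tanabe-Todd-Ye potential [17]:

$$\Phi(x,s):=\log\det x+\log\det s-4r\log\frac\varphi\gamma,\qquad\varphi:=\gamma+\langle x,s\rangle=\langle e-x,e-s\rangle.$$

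The empty record has the witness $x=s=e/4$, for which $\Phi\ge-4r$.

**Lemma 4.2.** *Every witness satisfies $\Phi\le r\log(\gamma/r)$. If a record has a witness, then it has one that maximizes $\Phi$.*

*Proof.* The arithmetic-geometric mean inequality gives $\det x\det s\le(\langle x,s\rangle/r)^r\le(\varphi/r)^r$. The first claim follows because $\varphi\ge\gamma$.

Witnesses form a bounded set, on which $\det x,\det s\le1$. On a superlevel set of $\Phi$, the numbers $\det x$, $\det s$ and $\gamma$ are therefore bounded away from zero. So superlevel sets are compact. ∎

Let $(x,s)$ be a maximizing witness, with NT-scaling point $w$. Define

$$\mu=\frac\gamma{4r},\qquad D_x=\frac{P(w)^{-1/2}}{\sqrt\mu},\qquad D_s=\frac{P(w)^{1/2}}{\sqrt\mu},\qquad v=D_xx=D_ss.$$

Put $\bar U=D_xU$ and $\bar V=D_sV$. Since $\langle D_x\xi,D_s\zeta\rangle=\langle\xi,\zeta\rangle/\mu$, these subspaces are orthogonal. The next lemma shows that maximality controls $v$, whatever the record is.

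**Lemma 4.3.** *One has $\|v^{-1}\|_F^2\le2r$. Moreover, there is $h\in\operatorname{span}\{v,v^{-1}\}$ such that*

$$D_x(e-x)\in h+\bar U,\qquad D_s(e-s)\in h+\bar V,\qquad h\perp\bar U+\bar V,\qquad0<\|h\|_F^2\le8r.$$

*Proof.* Put $\theta=\langle x,s\rangle/\varphi\in(0,1)$. At the maximizer,

$$\mu\nabla_x\Phi=\mu x^{-1}-s-\theta(e-s)\in V,\qquad\mu\nabla_s\Phi=\mu s^{-1}-x-\theta(e-x)\in U.$$

We have $D_s(\mu x^{-1})=D_x(\mu s^{-1})=v^{-1}$. So the two inclusions hold for $h=(v^{-1}-v)/\theta$. Together with the definition of a witness, they imply $h\perp\bar U+\bar V$ and $\|h\|_F^2=\varphi/\mu$.

Let $\pi=\|v\|_F^2=\langle x,s\rangle/\mu$. Then $\|h\|_F^2=4r+\pi$ and $\theta=\pi/(4r+\pi)$. Thus

$$\|v^{-1}\|_F^2-2r+\pi=\theta^2\|h\|_F^2=\theta\pi,$$

which gives $\|v^{-1}\|_F^2=2r-4r\theta$. Hence $\theta<1/2$, that is, $\pi<4r$. ∎

### 4.3. Analysis of one step

A *batch* is a list of Newton systems with at most $k-1$ distinct scalings. The cost of answering a batch depends on its length only through a dimension condition.

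**Lemma 4.4.** *Let $\ell$ and $\omega$ be as in Theorem 2.6. Suppose that a record has a witness of potential $\Phi$, and consider a batch of $N\ge1$ systems, where*

$$\dim U+\dim V+3N+2\le\eta r\omega/\log r. \tag{4.1}$$

*Then one can extend the record, and give answers that are exact for every instance compatible with the extension. The extension increases $\dim U$ by at most $1$ and $\dim V$ by at most $2N$. It has a witness of potential at least $\Phi-3C_0\omega$.*

*Proof.* The right side of (4.1) is at most $r^2/\log^2r$, so there is room for all the extensions below.

*Removing the residuals.* Go through the systems in turn. If $r_b\notin\iota V$, add to $V$ a unit vector orthogonal to $U$, $V$ and $e-x$. Let $\iota$ map it to the normalized component of $r_b$ orthogonal to the previous image of $\iota$. The witness remains valid, and $\dim V$ grows by at most $N$ in total.

For the $i$th system put $x_b=\iota^{-1}r_b$ and $g_i=g-x_b-H_ir_c$. It now suffices to extend the record so that

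$$\xi_i+H_i\zeta_i=g_i\quad\text{for some }\xi_i\in U,\ \zeta_i\in V. \tag{4.2}$$

Indeed, $(x_b+\xi_i,\,-\iota\zeta_i,\,r_c+\zeta_i)$ then solves (3.1) for every compatible instance.

*Scaling.* Replace the witness by a maximizing one, and use the notation of Lemma 4.3. Put $\bar g_i=D_xg_i$ and

$$\bar H_i=D_xH_iD_s^{-1}=P(w)^{-1/2}H_iP(w)^{-1/2},$$

which is again a scaling. By (2.1) there is a unique linear map $S_i:\mathcal J\to\bar U^\perp$ with $z-\bar H_iS_iz\in\bar U$ for all $z$. Systems with the same scaling have the same map. Define

$$W=\bar U+\bar V+\operatorname{span}\{v,\ v^{-1},\ S_i\bar g_i,\ S_ih:\ i=1,\dots,N\}.$$

Note that $h\in W$. By (4.1) we may apply Theorem 2.6 to $W$, with $\beta=2\|h\|_F\le6\sqrt r$. As linear maps we take the identity and the distinct $S_i$. From the resulting displacements form

$$q=\tfrac12(d_--d_+),\qquad f=\tfrac12(d_-+d_+).$$

Then

$$q,f\perp W,\qquad\|q\|_F=\|h\|_F,\qquad f\perp q,\qquad f\perp S_iq\ \text{ for all }i. \tag{4.3}$$

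*The answers.* Let $\bar U^+=\bar U+\mathbb R(h+q)$. This subspace is orthogonal to $\bar V$. By (2.1), write

$$\bar g_i=\bar\xi_i+\bar H_i\bar\zeta_i,\qquad\bar\xi_i\in\bar U^+,\quad\bar\zeta_i\perp\bar U^+,$$

and let $\bar V^+=\bar V+\operatorname{span}\{\bar\zeta_i\}$. Take $U^+=D_x^{-1}\bar U^+$ and $V^+=D_s^{-1}\bar V^+$, and extend $\iota$ isometrically to $V^+$. This is a record that satisfies (4.2) and the claimed dimension bounds.

Let $\alpha_i$ be such that $\bar\xi_i\in\alpha_i(h+q)+\bar U$. The definition of $S_i$ gives

$$\bar\zeta_i=S_i\bar g_i-\alpha_iS_ih-\alpha_iS_iq.$$

By (4.3), therefore, $f\perp\bar V^+$.

*The new witness.* Put

$$x^+=D_x^{-1}(v+d_+),\qquad s^+=D_s^{-1}(v+d_-).$$

Both are positive definite. Lemma 4.3 gives

$$D_x(e-x^+)\in(h+q)-f+\bar U,\qquad D_s(e-s^+)\in(h-q)-f+\bar V.$$

The first set is orthogonal to $\bar V^+$. The second is orthogonal to $\bar U$. It is also orthogonal to $h+q$, because by (4.3)

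$$\langle h-q-f,h+q\rangle=\|h\|_F^2-\|q\|_F^2=0.$$

Furthermore $D_se\in v+h+\bar V\subseteq W$, so $\operatorname{tr}(x^+-x)=\mu\langle d_+,D_se\rangle=0$. Likewise $\operatorname{tr}s^+=\operatorname{tr}s$. Thus $(x^+,s^+)$ is a witness for the new record, with the same $\gamma$.

Finally, $d_\pm\perp v$ gives $\varphi^+=\varphi+\mu\langle d_+,d_-\rangle$. Since $\varphi\ge4r\mu$, Theorem 2.6(iv) yields $4r\log(\varphi^+/\varphi)\le C_0\omega$. By Theorem 2.6(iii), each of the two log-determinants decreases by at most $C_0\omega$. ∎

### 4.4. Iteration bound

**Theorem 4.5.** *There are absolute constants $c_0,C>0$ such that, for all sufficiently large $r$, every deterministic parallel Newton method with accuracy $\varepsilon$ and $p\le c_0r^2/\log^2r$ satisfies*

$$\log\frac r\varepsilon\le5+C\Big(T+\frac\nu r\Big)\Big(\frac1{\sqrt r}+\frac{p\log r}{r^2}\Big). \tag{4.4}$$

*Proof.* Let $\ell\ge1$ be the least integer for which $\omega=\sqrt{r\ell}$ satisfies $8(p+1)\le\eta r\omega/\log r$. For small $c_0$ we have $\ell\le r/\log^2r$. Also

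$$\omega\le C\Big(\sqrt r+\frac{p\log r}r\Big).$$

Start from the empty record. First answer the single system with $H$ the identity, $g=e$ and zero residuals. Its solution has $\Delta y=-Ae$, so this fixes the input $b$.

Now run the method. Split each iteration into as few batches as possible, and answer them by Lemma 4.4. At each stage the history is realized by an actual instance, so the method stays within its bounds $T$, $p$ and $\nu$. Hence $\dim U+\dim V\le3(p+1)$ throughout, and (4.1) always holds.

The number of batches is at most $1+T+\nu/(k-1)$. By Lemma 4.2, the final witness satisfies

$$\log\frac\gamma r\ge-4-\frac{3C_0\omega}r\Big(1+T+\frac\nu{k-1}\Big).$$

The method gives the same output on both instances of Lemma 4.1, so $\gamma\le2\varepsilon$. For large $r$ we have $4+\log2+3C_0\omega/r\le5$, and (4.4) follows. ∎

We can now state the main result.

**Theorem 4.6.** *There is an absolute constant $c>0$ with the following property. Let $r$ be sufficiently large, $0<\varepsilon\le r/1000$ and $\Lambda=\log(r/\varepsilon)$. Consider any deterministic parallel Newton method with accuracy $\varepsilon$.*

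(i) *If $p\le r^{3/2}/\log r$, then*
$$T\ge c\sqrt r\,\log\frac r\varepsilon.$$

(ii) *If each iteration uses at most $r$ distinct scalings, and $T<c\sqrt r\,\Lambda$, then*
$$p\ge c\,\min\Big\{\frac{r^2\Lambda}{T\log r},\ \frac{r^2}{\log^2r}\Big\}.$$

(iii) *In all cases,*
$$p\ge c\,\min\Big\{\sqrt r\,\Lambda,\ \ r\sqrt{\frac\Lambda{\log r}},\ \ \frac{r^2}{\log^2r}\Big\}.$$

*Proof.* We have $\Lambda>6.9$, so $\Lambda-6\ge\Lambda/8$. Under the assumption of (i), inequality (4.4) and $\nu\le p$ give

$$\Lambda\le5+\frac{2CT}{\sqrt r}+\frac{2C}{\log r}\le6+\frac{2CT}{\sqrt r}.$$

This proves (i).

For (ii) and (iii) we may assume $p\le c_0r^2/\log^2r$. In (ii) we have $T+\nu/r\le2T$, and hence

$$\frac\Lambda8\le\frac{2CT}{\sqrt r}+\frac{2CTp\log r}{r^2}.$$

For small $c$ the first term on the right is at most $\Lambda/16$, which gives (ii). For (iii), use $T+\nu/r\le2p$. The same inequality then holds with $p$ in place of $T$, and one of its two terms must be at least $\Lambda/16$. ∎

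By Section 3.3, the full NT-step method attains the bound in (i) up to a constant factor. By (iii), its number of systems also has optimal order whenever $\Lambda\le r/\log r$. For $\Lambda\ge r^2/\log^3r$, part (iii) requires $\Omega(r^2/\log^2r)$ systems.

### 4.5. Other symmetric cones

Definition 3.1 makes sense in any Euclidean Jordan algebra, with the number of constraints given as part of the input.

**Corollary 4.7.** *Theorems 4.5 and 4.6 hold for every symmetric cone that has an irreducible factor of sufficiently large rank $r$.*

*Proof.* For $r\ge4$ such a factor consists of real, complex or quaternion Hermitian matrices [8, Chapter V]. Let $\rho$ take the entrywise real part of the component in this factor. Then $\rho$ maps the cone onto the real semidefinite cone, and it does not increase the trace on the cone. Its adjoint is the natural embedding. So $A\rho$ and $A$ have the same $b$ and the same optimal value.

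A system for $A\rho$ with data $(H,r_b,r_c,g)$ has the same $\Delta y$ as the system for $A$ with data $(\rho H\rho^T,\,r_b,\,0,\,\rho(g-Hr_c))$. The latter also reveals $A^T\Delta y$, which determines the remaining components of the former. Thus a method for the given cone yields one for SDO, with no increase in $T$, $p$ or the number of scalings in any iteration. ∎

## 5. Concluding remarks

We have shown that, among deterministic methods that solve at most $r^{3/2}/\log r$ Newton systems, no choice of directions, updates or simultaneous solves improves the order of the full NT-step iteration bound for SDO. This property of the matrix cones fails for the orthant of the same rank.

The result is an oracle bound. It does not restrict algorithms that use the entries of $A$, or a factorization, for purposes other than solving the counted systems. The adversary also uses determinism in an essential way, and we prove nothing about randomized methods. We do not know whether the exponent $3/2$ is best possible. Another open case is second-order cone optimization, where the dimension may be far larger than the rank but Corollary 4.7 does not apply.
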